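# Online Active Learning Beyond Realizability and Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based active learners fit a real-valued model to the labels collected so far, and stop querying wherever the fit settles the sign. Their guarantees require either that the model class contains the true regression function, or that the class is convex and its best fit on every region is correctly signed and confident.

We determine when convexity can be removed from the second requirement. Consider an arbitrary class with pseudo-dimension $d$ and disagreement coefficient $\theta$, an atomless input distribution, and Massart margin $\gamma$. Suppose that on every region some best fit is at least $\alpha$ times as confident as the truth. If $\alpha=1$, or more generally $1-\alpha\lesssim 1/(\sqrt\theta\log(2/\gamma))$, then $\tilde O(d\theta\gamma^{-2}\log(1/\epsilon))$ labels suffice for excess risk $\epsilon$. This is the rate known for convex classes and for realizable problems.

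The condition on $\alpha$ is sharp up to the logarithm. Once $1-\alpha\gtrsim1/\sqrt\theta$, a class of pseudo-dimension one can force $\Omega(1/(\gamma\epsilon))$ queries.

## 1 Introduction

Binary classification is often solved by regression: one estimates the conditional mean of the label and predicts its sign. In active learning this reduction has a second use, since a confidence set around the estimate identifies inputs whose labels are no longer needed. Under realizability and Massart noise, the number of queries is then polylogarithmic in $1/\epsilon$ for every class with finite pseudo-dimension and disagreement coefficient [16].

Aiyer, Ganju, Sridharan and Sriraman [1] replace realizability by a condition on the best fit over each region. The main theorem of their working paper is left as a placeholder and is completed in [6]. It requires a convex class, because convexity converts small excess squared loss into small distance from the best fit. This excludes typical classes of trees, sparse predictors and networks, even when they are realizable. We therefore ask: *when does a condition on best fits support active learning over an arbitrary class?*

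The answer depends on the confidence parameter $\alpha$.

| Result | Class | Condition | Labels |
|---|---|---|---|
| [16] | arbitrary | realizable | $\tilde O(d\theta/\gamma^2)$ |
| [1, 6] | convex | $\alpha>0$ | $\tilde O(d\theta/(\alpha\gamma)^2)$ |
| Theorem 3.1(a) | arbitrary | $1-\alpha\le c/(\sqrt\theta\log(2/\gamma))$ | $\tilde O(d\theta/\gamma^2)$ |
| Theorem 3.2 | one with $d=1$ | $1-\alpha\ge\sqrt{18/\theta}$ | $\Omega(1/(\gamma\epsilon))$ |

Here $\theta$ is an upper bound on the disagreement coefficient at a scale proportional to the margin of the fits, and $\tilde O$ hides logarithms. In particular, convexity is unnecessary at $\alpha=1$, the case on which [6] base their comparison with realizable methods.

The main idea is to fit with a loss other than the one appearing in the assumption. We construct losses whose near-minimizers may be far from each other, but each of which is close to *some* correctly signed member of the class.

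The bound in Theorem 3.1(a) can require an unlabeled stream that is doubly exponential in $d$. Theorem 3.1(b) needs only a polynomially long stream and uses one more factor of $\theta$ in labels. Both results concern binary labels and Massart noise, and neither asserts polynomial running time.

### 1.1 Related Work

Realizable regression-based active learning is analyzed in [10, 16]. The disagreement coefficient we use is due to [5]. The closest work is [1, 6], from which we take the assumption and the outer algorithm: refit over the full class in each epoch, and combine the fits into a decision list.

For non-convex classes, the star estimator [3, 12] has fast rates for excess squared loss. It does not guarantee proximity to a best fit, which is what certifying a sign requires.

Several of our tools have known origins. Bounding a concave function of the squared residual by a weighted square is the half-quadratic method [7]. Our first loss comes from the integral representation of proper losses [15]. Our second allocates samples across scales as in multilevel Monte Carlo [8], and simulates repeated queries by partitioning the input space, following Hanneke and Yang [9]. Lemma 4.3 adapts the connection between disagreement coefficients and star numbers in [5, 9].

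## 2 Learning Framework

### 2.1 Problem Setting

Pairs $(x,y)\in\mathcal X\times\{-1,+1\}$ arrive i.i.d. from $\mathcal D$. The learner sees $x$ and decides immediately whether to query $y$. We center regression functions at zero: $\eta(x)=\mathbb E[y\mid x]$, and $\mathcal F$ consists of functions $\mathcal X\to[-1,1]$. This is the setting of [1] after the map $f\mapsto2f-1$. The excess risk of a classifier is

$$\mathcal E(h)=\mathbb P[h(x)\ne y]-\inf_{f\in\mathcal F}\mathbb P[\operatorname{sign}f(x)\neq y]\le\mathbb P[h(x)\ne\operatorname{sign}\eta(x)].$$

**Assumption 2.1 (Massart noise [13]).** For some $\gamma\in(0,1]$, $|\eta(x)|\ge\gamma$ almost surely.

The learner knows $\gamma$, a bound $d\ge1$ on $\operatorname{Pdim}(\mathcal F)$, and a bound $\theta\ge1$ on the value function disagreement coefficient at scale $\gamma/4$. As in [6], this means that for every distribution $\mu$ on $\mathcal X$, every $f\in\mathcal F$, and all $s\ge\gamma/4$ and $u>0$,

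$$\mu\big(\exists g\in\mathcal F:\ |g(x)-f(x)|>s,\ \|g-f\|_{L_2(\mu)}\le u\big)\le\theta u^2/s^2.\tag{1}$$

We write $L=\lceil\log_2(8/\gamma)\rceil$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We adopt the usual conventions on measurability and on the existence of empirical minimizers.

### 2.2 Reducing Classification to Regression

Fix $\alpha\in(0,1]$. Call $g$ *confident at $x$* if $g(x)/\eta(x)\ge\alpha$. Thus $g(x)$ has the correct sign and at least $\alpha$ times the true magnitude.

**Assumption 2.2 (Confident best fits).** The marginal $\mathcal D_{\mathcal X}$ is atomless. For every region $Q$ of positive mass, some minimizer over $\mathcal F$ of $\mathbb E[\mathbb 1_Q(x)(f(x)-y)^2]$ is confident almost everywhere on $Q$.

The second sentence is Assumption 2.8 of [1], read with the squared loss of $f$ as in [6], and required of only one minimizer. Atomlessness is our addition. It can always be arranged by appending an independent uniform coordinate to $x$, in which case the assumption also ranges over randomized regions.

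### 2.3 Diverging from Convexity

Every realizable problem satisfies Assumption 2.2 with $\alpha=1$, after appending that coordinate if necessary. So do problems that are neither realizable nor convex.

**Example 2.3.** Let $\mathcal H$ be a class of $\pm1$-valued functions containing $\operatorname{sign}\eta$. Let $\mathcal M$ be a finite family of functions with $|\eta|\le m\le1$, and put $\mathcal F=\{hm:h\in\mathcal H,m\in\mathcal M\}$. Replacing $h$ by $\operatorname{sign}\eta$ never increases the conditional loss, so the assumption holds with $\alpha=1$.

**Example 2.4 (Least squares fails).** Let $|\eta|\equiv1/4$ and $\mathcal F=\{4\eta,-(2+\zeta)\eta\}$ for a small $\zeta>0$. The best fit on every region is $4\eta$, so again $\alpha=1$. The two risks coincide in the limit $\zeta\to0$. Hence, for any sample size and small enough $\zeta$, least squares returns the everywhere wrong function with constant probability.

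## 3 Selective Sampling over Arbitrary Classes

We measure distance between predictions relative to their size:

$$\Delta(u,v)=\frac{|u-v|}{|u|+|v|+\gamma},\qquad \Delta_P(f,g)=\big(\mathbb E_{x\sim P}\,\Delta(f(x),g(x))^2\big)^{1/2}.$$

Throughout, $P$ is $\mathcal D_{\mathcal X}$ conditioned on a region of positive mass. We say that $f\in\mathcal F$ is *$\rho$-anchored on $P$* if, for every $\zeta>0$, some $g\in\mathcal F$ satisfies $\Delta_P(f,g)\le\rho$ and is confident outside a set of $P$-mass $\zeta$.

We give two offline regression procedures that return anchored functions. Each takes an accuracy $\tau\in(0,1/4]$ and a failure probability $\delta$. Put $\lambda=\ln(d/(\tau\gamma\delta))$.

**Single-label fit.** Draw $n=\lceil d\lambda/(\gamma^2\tau^4)\rceil$ inputs from $P$ and query them. Return an empirical minimizer over $\mathcal F$ of the loss

$$\Psi(v,y)=\int_0^v\frac{u-y}{u^2+\gamma^2}\,du=\frac12\ln\Big(1+\frac{v^2}{\gamma^2}\Big)-\frac y\gamma\arctan\frac v\gamma .$$

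**Batch fit.** Let $\nu=e^{-C_1\lambda}$. The absolute constants $C_1$ and then $C_2$ are chosen sufficiently large.

1. Draw $\lceil\nu^{-3}\rceil$ unlabeled inputs from $P$, and take a smallest $\nu/6$-net of $\mathcal F$ in empirical $L_1$ distance. Partition the inputs into *cells* by rounding every net function down to a multiple of $\nu/3$.
2. The *scales* are the integer powers of two $t\in(\tau/2,2/\gamma]$. Write $\underline t=\min(t,1)$ and $\bar t=\max(t,1)$. At scale $t$, collect $n_t=\lceil\underline t^2d\lambda/\tau^2\rceil$ batches.
3. To collect a batch, draw $x\sim P$ and $U\sim\mathrm{Unif}[1,8]$. Query two groups of $\lceil C_2\lambda/(\gamma\underline t)^2\rceil$ subsequent inputs from $P$ that fall in the cell of $x$. Let $p$ and $q$ be the two label averages.
4. The loss of $f$ on this batch is
$$\bar t^{-2}\Big(\operatorname{clip}_{[1-16t,\,1+Ut]}\big(f(x)/p\big)-q/p\Big)^2,$$
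or zero if $p=0$. Average the losses within each scale, sum over scales, and return a minimizer over $\mathcal F$.

### 3.1 Algorithm Overview

The algorithm maintains a region $R_m$ of unresolved inputs. It fits a function on that region and resolves every input at which all nearby functions have the same sign.

> **Algorithm 1.** Set $M=\lceil\log_2(1/\epsilon)\rceil$, $\Lambda=\ln(8d\theta M/(\gamma\delta))$, $\rho=1/(150L\sqrt\theta)$ and $R_1=\mathcal X$.
>
> For $m=1,\dots,M$, let $P$ be $\mathcal D_{\mathcal X}$ conditioned on $R_m$, sampled by skipping inputs outside $R_m$.
>
> 1. Compute $\hat f_m$ with failure probability $\delta/(3M)$, using either the batch fit with $\tau=c_0\rho/\Lambda$ or the single-label fit with $\tau=c_0\rho$.
> 2. Let $\hat P$ be the empirical distribution of $\lceil Cd\Lambda/\rho^2\rceil$ fresh unlabeled inputs from $P$. Set $\mathcal F_m=\{g\in\mathcal F:\Delta_{\hat P}(\hat f_m,g)^2\le2\rho^2\}$.
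> 3. Set $R_{m+1}=\{x\in R_m:\exists g\in\mathcal F_m,\ g(x)\hat f_m(x)\le0\}$, and define $\hat h=\operatorname{sign}\hat f_m$ on $R_m\setminus R_{m+1}$.
>
> Stop early if an epoch exhausts its stream budget, specified in the proof below. Set $\hat h=1$ on all unresolved inputs.

### 3.2 Overview of Algorithm Analysis

Let $\ell(f)$ denote the conditional expected fitting loss at an input. For each $f$ we construct a positive weight $w_f(x)$ such that, wherever $g$ is confident,

$$\ell(g)-\ell(f)\le w_f\big((g-\eta)^2-(f-\eta)^2\big)-c\,\Delta(f,g)^k+\text{small terms}.$$

The exponent is $k=3$ for the single-label fit. For the batch fit it is $k=2$, with $\eta$ averaged over cells. Two features of the losses produce the negative term. They are concave in the squared residual on the overconfident side, and they charge more for falling short of $\eta$ than for overshooting it by the same amount.

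Assumption 2.2 supplies a confident $g$ for which the weighted term has essentially nonpositive mean. If $f$ is an empirical minimizer, this $g$ cannot improve much on it, so it must be close to $f$. The weights depend on $\eta$ and occur only in the analysis.

### 3.3 Analysis

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. Let $\mathcal F$ be any class satisfying $\operatorname{Pdim}(\mathcal F)\le d$ and (1). Suppose Assumptions 2.1 and 2.2 hold with

$$1-\alpha\le\frac{c}{L\sqrt\theta}.$$

For all $\epsilon,\delta\in(0,1)$, Algorithm 1 returns $\hat h$ with $\mathcal E(\hat h)\le\epsilon$ with probability at least $1-\delta$. Moreover:

**(a)** With the batch fit, it queries $O(d\theta\gamma^{-2}M\Lambda^7)$ labels.

**(b)** With the single-label fit, it queries $O(d\theta^2\gamma^{-2}M\Lambda^5)$ labels and reads $O(d\theta^2\gamma^{-2}M\Lambda^5/\epsilon)$ inputs.

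*Proof.* Fix an epoch with $\mathcal D_{\mathcal X}(R_m)>\epsilon$, condition on the past, and first ignore the stream budget. For small enough $c$ and $c_0$, Lemma 4.4 or Lemma 4.7 shows that $\hat f_m$ is $\rho$-anchored, except with probability $\delta/(3M)$.

Apply Lemma 4.1 to $\Delta^2\in[0,1]$. Except with probability $\delta/(3M)$, every $g\in\mathcal F$ satisfies

$$|\Delta_{\hat P}(\hat f_m,g)^2-\Delta_P(\hat f_m,g)^2|\le\tfrac12\Delta_P(\hat f_m,g)^2+\tfrac12\rho^2.$$

Thus $\mathcal F_m$ contains the $\Delta_P$-ball of radius $\rho$ about $\hat f_m$ and lies within the ball of radius $3\rho$.

*Resolved inputs are classified correctly.* For every $\zeta>0$, some $g\in\mathcal F_m$ is confident outside mass $\zeta$. On $R_m\setminus R_{m+1}$ we have $\hat h=\operatorname{sign}g$. Letting $\zeta\to0$ shows that $\hat h=\operatorname{sign}\eta$ almost everywhere there.

*The unresolved mass halves.* Wherever this $g$ is confident, $|g|\ge\gamma/2$. If also $|\hat f_m|\le\gamma/4$, then $\Delta(\hat f_m,g)\ge1/7$. Hence $P(|\hat f_m|\le\gamma/4)\le49\rho^2$, and Lemma 4.3 gives

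$$P(R_{m+1})\le49\rho^2+1088\,\theta L^2(3\rho)^2\le\tfrac12 .$$

*Stream budgets.* In (b), an epoch needs a fixed number $B$ of draws from $P$. By a Chernoff bound, a budget of $2B/\epsilon$ inputs suffices except with probability $\delta/(3M)$.

In (a), the net has at most $(C/\nu)^d$ elements [11], so there are at most $J=(7/\nu)^{(C/\nu)^d}$ cells. Averaged over $x\sim P$, the expected wait for an input in the cell of $x$ is at most $J$ draws. The expected number of draws in the epoch therefore has a known finite bound $B$. By Markov's inequality, a budget of $3MB/(\epsilon\delta)$ inputs suffices except with probability $\delta/(3M)$.

A union bound over epochs shows that, with probability $1-\delta$, the algorithm reaches an unresolved region of mass at most $\epsilon$ and agrees with $\operatorname{sign}\eta$ almost everywhere outside it. This proves the risk bound.

Finally, $\lambda$, $L$ and the number of scales are all $O(\Lambda)$. The batch fit uses $O(d\lambda^2/(\gamma\tau)^2)$ labels per scale, and the single-label fit uses $O(d\lambda/(\gamma^2\tau^4))$ labels. Substituting the values of $\tau$ gives (a) and (b). □

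### 3.4 Sharpness of the Confidence Condition

**Theorem 3.2.** For every $\alpha\in(0,1)$ and $\gamma\le1/2$, there is a class of pseudo-dimension one that satisfies (1) with $\theta=18/(1-\alpha)^2$ and has the following property. Let $\epsilon\le\gamma/12$. Suppose a learner makes at most $n$ queries and attains excess risk $\epsilon$ with probability at least $3/4$ on every distribution satisfying Assumptions 2.1 and 2.2. Then $n\ge1/(32\gamma\epsilon)$, however many unlabeled inputs it reads.

*Proof.* Put $\beta=1-\alpha$ and $\mathcal X=\mathbb N\times[0,1]$, and call $\{j\}\times[0,1]$ block $j$. Let $\mathcal F=\{f_i:i\in\mathbb N\}$, where on block $j$

$$f_i=\begin{cases}(1-\beta)\gamma,&j<i,\\-\gamma,&j=i,\\(1+\beta)\gamma,&j>i.\end{cases}$$

For $x$ in block $j$, the nontrivial sets of the form $\{i:f_i(x)>z\}$ are $\{i<j\}$ and $\mathbb N\setminus\{j\}$. No two such sets split $\mathbb N$ into four nonempty parts, so the pseudo-dimension is one.

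Distinct $f_i$ and $f_l$ differ only on the blocks from $i$ to $l$, and there by between $\beta\gamma$ and $3\gamma$. These intervals of blocks are nested on each side of $l$. Their union over all $f_i$ within $L_2(\mu)$-distance $u$ of $f_l$ thus has mass at most $2u^2/(\beta\gamma)^2$. Only $s<3\gamma$ matters in (1), which therefore holds with $\theta=18/\beta^2$.

Let the marginal be uniform on the first $N=\lfloor\gamma/(3\epsilon)\rfloor\ge4$ blocks. For $i\le N$, let $\eta_i$ equal $-\gamma$ on block $i$ and $\gamma$ elsewhere. Under $\eta_i$, the function $f_i$ is confident everywhere. Any other $f_l$ has strictly larger conditional loss on blocks $i$ and $l$. On all remaining blocks it has the same loss and is confident. So on every region, every minimizer is confident.

A classifier with excess risk at most $\epsilon$ differs from $\operatorname{sign}\eta_i$ on mass at most $1/(3N)$, and hence identifies $i$. Let $n_i$ be the expected number of queries to block $i$ when $\eta\equiv\gamma$. The relative entropy from that experiment to experiment $i$ is $n_i\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2n_i$. By the inequalities of Pinsker and Jensen, the average probability of identifying $i$ is at most $1/N+\sqrt{2\gamma^2n/N}$. It follows that $n\ge N/(8\gamma^2)\ge1/(32\gamma\epsilon)$. □

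## 4 Intermediate Lemmas

### 4.1 Concentration Lemma

**Lemma 4.1 ([2, 14]).** Let $Z_{f,g}=z(f(x),g(x),x,\omega)$, where $\omega$ is an auxiliary random variable. Suppose $|z|\le B$, and $z$ is $BH$-Lipschitz in its first two arguments, with $H\ge1$. Given $n$ i.i.d. copies of $(x,\omega)$, with probability $1-\delta$ all $f,g\in\mathcal F$ satisfy

$$|\mathbb E_nZ_{f,g}-\mathbb EZ_{f,g}|\le C\sqrt{\frac{D\,\mathbb EZ_{f,g}^2}{n}}+\frac{CBD}n,\qquad D=d\ln(2nH)+\ln(1/\delta).$$

*Proof.* The uniform empirical Bernstein inequality [14, Theorem 6] gives this bound with two changes. The empirical second moment replaces $\mathbb EZ_{f,g}^2$, and the logarithm of the sup-norm covering number on $2n$ points, at scale $B/n$, replaces $d\ln(2nH)$. That logarithm is $O(d\ln(2nH))$ by [2, Theorem 12.2]. The same inequality applied to $Z_{f,g}^2$ yields $\mathbb E_nZ_{f,g}^2\le2\mathbb EZ_{f,g}^2+CB^2D/n$. Substituting this proves the claim. □

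### 4.2 Weights and Disagreement

**Lemma 4.2.** Let $w$ be measurable with $0<w_0\le w\le W$. For every $f\in\mathcal F$ and $\zeta>0$, some $g\in\mathcal F$ is confident outside a set of $P$-mass $\zeta$ and satisfies

$$\mathbb E_P\big[w\big((g-\eta)^2-(f-\eta)^2\big)\big]\le\zeta .$$

*Proof.* Consider the constant $1$, the functions $(g-\eta)^2$, and the indicators $\mathbb 1\{g/\eta<\alpha\}$, for $g\in\mathcal F$. The indicators have VC dimension at most $d$ on each of $\{\eta>0\}$ and $\{\eta<0\}$. The whole family therefore has a finite $\zeta'$-net in $L_1(P)$, for any $\zeta'>0$ [11]. Include $1$ in the net.

Since $P$ is atomless, Lyapunov's theorem in the form of [4] gives a subset $Q$ of the conditioning region with $\mathbb E_P[\mathbb 1_Q\varphi]=\mathbb E_P[w\varphi]/W$ for each net function $\varphi$. In particular $P(Q)>0$, and the identity holds up to $\zeta'$ throughout the family.

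Let $g$ be a minimizer on $Q$ that is confident there. Then the displayed expectation is at most $2W\zeta'$, and $w_0P(g/\eta<\alpha)\le W\zeta'$. Take $\zeta'$ small enough. □

**Lemma 4.3.** For $f\in\mathcal F$ and $\rho>0$, let $V$ be the set of $x$ such that $|f(x)|>\gamma/4$ and some $g_x\in\mathcal F$ satisfies $\Delta_P(f,g_x)\le\rho$ and $g_x(x)f(x)\le0$. Then $P(V)\le1088\,\theta L^2\rho^2$.

*Proof.* Draw $x_1,\dots,x_n$ independently from $P$, with $n=\lceil1/(8\rho^2)\rceil$. Call $i$ *isolated* if $x_i\in V$ and

$$\sum_{j\ne i}\Delta(g_{x_i}(x_j),f(x_j))^2\le1/4.$$

By Markov's inequality, the expected number of isolated indices is at least $nP(V)/2$.

Group the isolated indices by the numbers $A,B\in\{2^k\gamma/4:k\ge0\}$ for which $|f(x_i)|\in(A,2A]$ and $|g_{x_i}(x_i)-f(x_i)|\in(B,2B]$. There are at most $L^2$ groups, and $A\le B$ in each.

If $\Delta(u,v)\le1/2$, then $|u-v|\le2(2|v|+\gamma)\Delta(u,v)$. For distinct $i,j$ in a group $I$, this gives $|g_{x_i}(x_j)-f(x_j)|\le16A\,\Delta(g_{x_i}(x_j),f(x_j))$. Hence

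$$\sum_{j\in I}(g_{x_i}(x_j)-f(x_j))^2\le4B^2+64A^2\le68B^2 .$$

Apply (1) to the empirical distribution of the group, with $s=B$ and $u^2=68B^2/|I|$. Its left side equals one, so $|I|\le68\theta$. Therefore $nP(V)/2\le68\theta L^2$. □

### 4.3 The Single-Label Fit

For values $f,g$ and a nonzero reference value $e$, write

$$r_0=f/e-1,\qquad r=g/e-1,\qquad m=\max(|r_0|,|r|).$$

If $r\ge-1/2$, then $|e|\le2|g|$, and so $|e|(1+m)\le2|e|+|f|+|g|\le5(|f|+|g|)$. Thus

$$\frac{|r-r_0|}{1+m}\ge\frac{\Delta(f,g)}5.\tag{2}$$

**Lemma 4.4.** If $\alpha\ge3/4$, then with probability $1-\delta$ the single-label fit is $C(1-\alpha+\tau)$-anchored on $P$.

*Proof.* We begin with a pointwise inequality. Take $e=\eta(x)$ and $\beta=\gamma/|e|\le1$, and define

$$\omega(z)=\frac1{z^2+\beta^2},\qquad\psi(r)=\int_0^ru\,\omega(1+u)\,du .$$

For $Z=\Psi(g(x),y)-\Psi(f(x),y)$, a change of variables gives $\mathbb E[Z\mid x]=\psi(r)-\psi(r_0)$. Set

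$$w(x)=\frac{\omega(1+|r_0|)}{2e^2}\in\Big[\frac1{20},\frac1{\gamma^2}\Big],\qquad S=w\big((g-\eta)^2-(f-\eta)^2\big)-\mathbb E[Z\mid x].$$

The weight does not depend on $g$, and $|S|\le C/\gamma^2$. For $s\ge0$, let

$$A(s)=\psi(-s)-\psi(s)=\int_0^s\frac{4u^2\,du}{((1-u)^2+\beta^2)((1+u)^2+\beta^2)} .$$

Then $A(s)\ge\frac2{15}\min(s,1)^3$ for all $s$, and $A(s)\le3s^3$ for $s\le1/2$. With $r^-=\max(-r,0)$,

$$S=A(r_0^-)-A(r^-)+\int_{|r_0|}^{|r|}u\,\big(\omega(1+|r_0|)-\omega(1+u)\big)\,du .$$

Since $-\omega'(z)\ge1/(2z^3)$ for $z\ge1$, the integral is at least $\big||r|-|r_0|\big|^3/(12(1+m)^3)$, in either order of its limits. Also

$$\frac{|r-r_0|}{1+m}\le\frac{\big||r|-|r_0|\big|}{1+m}+2\min(r_0^-,1)+2r^- .$$

Wherever $g$ is confident we have $r^-\le1-\alpha$. Combining these bounds with (2) gives, at such points,

$$S\ge c\,\Delta(f,g)^3-C(1-\alpha)^3.\tag{3}$$

Next, $|\partial_v\Psi|\le4/(|v|+\gamma)^2$. Integrating between $f(x)$ and $g(x)$ gives $|Z|\le8\Delta(f,g)/\gamma$. By Lemma 4.1, with probability $1-\delta$, all pairs satisfy

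$$\mathbb E_nZ\le\mathbb EZ+C\tau^2\Delta_P(f,g)+C\tau^4 .$$

Let $f$ be the empirical minimizer. For any $\zeta\le\gamma^2\tau^3$, take $g$ from Lemma 4.2 with the weight $w$. By (3) and Jensen's inequality,

$$0\le\mathbb E_nZ\le-c\,\Delta_P(f,g)^3+C(1-\alpha)^3+C\tau^2\Delta_P(f,g)+C\tau^3 .$$

Hence $\Delta_P(f,g)\le C(1-\alpha+\tau)$. □

### 4.4 The Batch Fit

Assume $\alpha\ge3/4$ and put $\sigma=1-\alpha+\tau\le1/2$. Given $x\sim P$, let $x'$ be a fresh draw from $P$ conditioned on the cell of $x$. The pair $(x,x')$ is exchangeable. From now on the reference value is $e(x)=\mathbb E[\eta(x')\mid x]$, the mean of the labels in a batch at $x$.

**Lemma 4.5.** With probability $1-\delta/3$ over the partition, both of the following hold.

1. Every $f\in\mathcal F$ satisfies $\mathbb E|f(x)-f(x')|\le\nu$.
2. If $g\in\mathcal F$ is confident outside mass $\nu$, then $|e|\ge\gamma/2$ and $g/e-1\ge-\sigma$ outside mass $3\sqrt\nu$.

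*Proof.* By Lemma 4.1 applied to $|f-g|$, the empirical net is a $\nu/3$-net in $L_1(P)$ with the stated probability. Each net function varies by at most $\nu/3$ on a cell. This proves part 1.

For part 2, Markov's inequality shows that, outside mass $3\sqrt\nu$, the function $g$ is confident at $x$ and

$$\mathbb E[|g(x)-g(x')|\mid x]\le\sqrt\nu,\qquad\mathbb P[g\text{ is not confident at }x'\mid x]\le\sqrt\nu .$$

By symmetry suppose $g(x)\ge\gamma/2$. If $g$ is confident at $x'$ and $\eta(x')<0$, then $|g(x)-g(x')|\ge\gamma$. Thus $\mathbb P[\eta(x')<0\mid x]\le2\sqrt\nu/\gamma$, and $e(x)\ge\gamma-4\sqrt\nu/\gamma\ge\gamma/2$.

Confidence at $x'$ also implies $\alpha\eta(x')\le g(x)+|g(x)-g(x')|$. Averaging gives $\alpha e(x)\le g(x)+2\sqrt\nu$, so $g(x)/e(x)\ge\alpha-4\sqrt\nu/\gamma\ge\alpha-\tau$. □

For a batch at scale $t$, put $\kappa=p/e$ and $\xi=q/e-1$, and define the events

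$$E=\{|e|\ge\gamma/2,\ |\kappa-1|\le\underline t/8\},\qquad E'=\{|\xi|\le\underline t/8\}.$$

Given $x$ with $|e(x)|\ge\gamma/2$, each event fails with probability at most $\nu$, by Hoeffding's inequality. On $E$, the loss of $g$ equals $(\kappa\bar t)^{-2}(\chi(r)-\xi)^2$, where $\chi$ clips to $[-b,a]$ and

$$a=\kappa-1+\kappa Ut\in[3t/4,10t],\qquad b=1-\kappa+16\kappa t\in[13t,19t].$$

Given $x$ and $p$ satisfying $E$, the endpoint $a$ has density at least $1/(8t)$ on $[2t,4t]$. Define

$$S_t=\chi(r_0)^2-\chi(r)^2+\mathbb 1\{-b\le r_0\le a\}\,(r^2-r_0^2).$$

**Lemma 4.6.** Suppose $r\ge-\sigma$ and $m\le3/\gamma$. There are numbers $G_t\ge0$, not depending on $p$, such that on $E$

$$\mathbb E_US_t\ge G_t-361t^2\,\mathbb 1\{t<2\sigma\},\qquad\text{and}\qquad\sum_t\frac{G_t}{\bar t^2}\ge c\Big(\frac{r-r_0}{1+m}\Big)^2-C\sigma^2 .$$

*Proof.* For $r\ge0$,

$$S_t=\begin{cases}(r^2-a^2)_+,&-b\le r_0\le a,\\(a^2-r^2)_+,&r_0>a,\\b^2-\min(r,a)^2\ge69t^2,&r_0<-b.\end{cases}$$

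In particular $S_t\ge0$.

*Case 1: $r\ge0$ and $r_0\ge0$.* Let $I$ be the interval between $r$ and $r_0$. If $a\in I\cap[2t,4t]$, then $S_t=|r^2-a^2|\ge2t|r-a|$. We may therefore take

$$G_t=\frac14\int_{I\cap[2t,4t]}|r-a|\,da.$$

The intervals $[2t,4t]$ cover $[2\tau,4/\gamma]$, so $\sum_tG_t\ge(|r-r_0|-2\tau)_+^2/8$. Whenever $G_t>0$ we have $\bar t\le1+m$, and the claim follows.

*Case 2: $r\ge0>r_0$.* Here $|r-r_0|\le2m$. If $m\le40\tau$, take every $G_t=0$. Otherwise choose the scale $t\in(m/40,m/20]$. If $r_0<-b$, then $S_t\ge69t^2$. If not, then $|r_0|\le19t<m$, so $r=m\ge20t$ and $S_t\ge300t^2$. Take $G_t=69t^2$ at this scale and zero at the others.

*Case 3: $-\sigma\le r<0$.* Let $S_t^0$ be the value of $S_t$ when $r$ is replaced by zero. If $r_0\in[-b,a]$, then $S_t=r^2-\chi(r)^2\ge0=S_t^0$. Otherwise $S_t=S_t^0-\chi(r)^2$, where $S_t^0=\chi(r_0)^2\ge9t^2/16$ and $\chi(r)^2\le\min(\sigma^2,361t^2)$. In both situations,

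$$S_t\ge\tfrac12S_t^0-361t^2\,\mathbb 1\{t<2\sigma\}.$$

Take half the numbers already constructed for the pair $(0,r_0)$, and use $|r-r_0|/(1+m)\le|r_0|/(1+|r_0|)+\sigma$. □

**Lemma 4.7.** With probability $1-\delta$, the batch fit is $C(1-\alpha+\lambda\tau)$-anchored on $P$.

*Proof.* Condition on a partition satisfying Lemma 4.5. Lemma 4.2 provides a function to which part 2 applies, so $P(|e|<\gamma/2)\le3\sqrt\nu$. There are $O(\lambda)$ scales and $O(d\lambda^2/\tau^2)$ batches. For large $C_1$, all batches therefore satisfy $E\cap E'$, except with probability $\delta/3$.

For $f,g\in\mathcal F$, define $Z_t=0$ outside $E\cap E'$, and on $E\cap E'$ let

$$Z_t=(\kappa\bar t)^{-2}\big(\chi(r)-\chi(r_0)\big)\big(\chi(r)+\chi(r_0)-2\xi\big).$$

This is the loss of $g$ minus the loss of $f$.

*Step 1: deviations.* On $E$, put $h=|\chi(r)-\chi(r_0)|\le\min(|r-r_0|,29t)$. If $h>0$, then the segment between $r$ and $r_0$ meets $[-b,a]$. Some value between $f(x)$ and $g(x)$ then has magnitude at most $20\bar t|e|$. Consequently $|f|+|g|+\gamma\le|f-g|+42\bar t|e|$, and

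$$\Delta(f,g)\ge\frac h{h+42\bar t}\ge\frac h{71\bar t}.$$

Since $t/\bar t=\underline t$, we obtain both $|Z_t|\le C\underline t\,\Delta(f,g)$ and $|Z_t|\le C\underline t^2$. Apply Lemma 4.1 at each scale, with $H=C/(\gamma\tau)$. The choice of $n_t$ cancels the factors $\underline t$. Except with probability $\delta/3$, all pairs satisfy

$$\sum_t\mathbb E_{n_t}Z_t\le\sum_t\mathbb EZ_t+C\lambda\tau\,\Delta_P(f,g)+C\lambda\tau^2.\tag{4}$$

*Step 2: expectations.* Fix $f$. Expectations here are over a fresh batch at each scale. Define

$$w(x)=\sum_t\mathbb E\big[\mathbb 1_E\,(\kappa\bar te)^{-2}\,\mathbb 1\{-b\le r_0\le a\}\mid x\big]\in[0,C\lambda/\gamma^2].$$

Given $x,p,U$ satisfying $E$, the variable $\xi$ has mean zero. Removing the restriction to $E'$ changes $\mathbb EZ_t$ by at most $C\nu/\gamma$. Hence, for every $g$,

$$\sum_t\mathbb EZ_t\le\mathbb E\big[w\big((g-e)^2-(f-e)^2\big)\big]-\sum_t\mathbb E\big[\mathbb 1_E(\kappa\bar t)^{-2}S_t\big]+\frac{C\lambda\nu}\gamma.\tag{5}$$

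Let $\bar w$ be the cell average of $w$. For any $\zeta\le\nu$, take $g$ from Lemma 4.2 with the weight $\bar w+\nu$.

The difference of squares in (5) is affine in $e$, so we may replace $e(x)$ there by $\eta(x')$. By Lemma 4.5, also replacing $f(x),g(x)$ by $f(x'),g(x')$ costs at most $C\lambda\nu/\gamma^2$. By exchangeability, the resulting expectation is $\mathbb E[\bar w((g-\eta)^2-(f-\eta)^2)]\le\zeta+4\nu$. The first term of (5) is thus at most $C\lambda\nu/\gamma^2$.

For the second term, consider $x$ with $|e|\ge\gamma/2$ and $r\ge-\sigma$. Then $m\le3/\gamma$ and $\mathbb P[E\mid x]\ge1/2$, and $\kappa^{-2}\in[1/2,2]$ on $E$. Lemma 4.6, inequality (2), and $\sum_{t<2\sigma}t^2\le C\sigma^2$ give

$$\sum_t\mathbb E\big[\mathbb 1_E(\kappa\bar t)^{-2}S_t\mid x\big]\ge c\,\Delta(f,g)^2-C\sigma^2 .$$

The remaining inputs have mass at most $3\sqrt\nu$, and $|S_t|\le C/\gamma^2$ on $E$. Since $\lambda\sqrt\nu/\gamma^2\le\tau^2$ for large $C_1$, we conclude that

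$$\sum_t\mathbb EZ_t\le-c\,\Delta_P(f,g)^2+C\sigma^2.\tag{6}$$

*Step 3: conclusion.* Let $f$ be the output of the batch fit, and choose $g$ as in Step 2. This is permitted because (4) is uniform over pairs. Its left side is nonnegative, so (4) and (6) imply

$$c\,\Delta_P(f,g)^2\le C\sigma^2+C\lambda\tau\,\Delta_P(f,g)+C\lambda\tau^2 .$$

Thus $\Delta_P(f,g)\le C(1-\alpha+\lambda\tau)$. The function $g$ is confident outside mass $\zeta$, and $\zeta$ was arbitrarily small. □
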